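# The capacity of laminar group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive group testing with independent, non-identical defect probabilities, under the rule that any two tested pools are nested or disjoint. This rule covers hierarchical screening and testing on a tree. With zero error, we show that the best rate for sparse priors is $\log_2\varphi\approx0.694$ bits per test, where $\varphi$ is the golden ratio. With vanishing error we prove a sharp threshold, given by an explicit formula in the priors, and determine how it changes when some tests may break the rule. Under symmetric noise the capacity falls to zero. For polynomially small priors with $\mu$ expected defectives, the threshold then has order $\mu\log^2\mu/\log\log\mu$, and we find its constant.

## I. Introduction and notation

### A. The laminar group testing problem

In group testing, which goes back to Dorfman [1], a test on a pool $X\subseteq\{1,\dots,N\}$ is positive exactly when $X$ contains a defective item. Each pool may depend on earlier outcomes. An algorithm succeeds if it identifies the set of defectives exactly.

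The indicators $U_i$ of defectiveness are independent Bernoulli$(p_i)$ variables, with known $0<p_i\le1/2$. We write $K=\sum_iU_i$, $\mu=\sum_ip_i$ and $H=H(\mathbf U)$, and call $m(X)=\sum_{i\in X}p_i$ the *mass* of $X$. Logarithms are to base 2. Elementary bounds on the binary entropy give
$$2\mu\le H,\qquad H-2\mu\le\sum_ip_i\log(1/p_i)\le H.\tag{1}$$

**Definition 1.1.** An algorithm is *laminar* if, on every run, any two pools it tests are nested or disjoint. It is *$s$-laminar* if it may mark up to $s$ tests as *free* when it performs them, and only the other pools must obey this rule.

The family of pools may be built during the run. The definition therefore covers the *hierarchical* procedures of Sobel and Groll [2], which pool two items only if they have the same test history. It also covers fixed trees of pools, such as a filter bank in spectrum sensing.

Kealy, Johnson and Piechocki [3] observed that the Laminar Algorithm of Li et al. [4] appears limited to half a bit per test. They reached one bit per test by deleting each defective as it is found and pooling what remains, which breaks laminarity. We ask whether this step was necessary. How much of the loss belongs to one algorithm, and how much to laminarity itself?

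### B. Thresholds and capacity

**Definition 1.2.** For a sequence of problems and a class of algorithms, $T^*$ is a *threshold* if the following hold for every $\eta\in(0,1)$.

1. Some algorithms in the class with at most $(1+\eta)T^*$ tests have $\mathbb P(\mathrm{suc})\to1$.
2. All algorithms in the class with at most $(1-\eta)T^*$ tests have $\mathbb P(\mathrm{suc})\to0$.

The *capacity* of the class is $\lim H/T^*$, when this exists.

This is the strong capacity in the terminology of [3], [5].

### C. Main results

Our benchmark is the following result for unrestricted pools.

**Theorem 1.3** ([3]). *If $p_i\equiv p$, with $p\to0$ and $\mu\to\infty$, then $(1+o(1))H$ adaptive tests suffice for $\mathbb P(\mathrm{suc})\to1$.*

Write
$$\varphi=\frac{1+\sqrt5}2,\qquad\beta=\frac1{\log\varphi}=1.4404\ldots$$
Our main result, Theorem 3.6, shows that under a mild regularity condition the threshold for $s$-laminar algorithms is
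$$T_s^*=H+(\beta-1)\sum_ip_i\log\min\Big\{\frac1{p_i},\frac{\mu}{s+1}\Big\}.\tag{2}$$
Theorems 3.5 and 3.7 treat zero error and noisy tests, also for non-identical priors. For identical priors the three theorems specialise as follows.

**Corollary 1.4.** *Let $p_i\equiv N^{\theta-1}$, with $0<\theta<1$ fixed.*

1. *The laminar capacity is*
$$C(\theta)=\Big(1+(\beta-1)\min\Big\{1,\frac{\theta}{1-\theta}\Big\}\Big)^{-1}.$$
2. *For $s\le\mu-1$, the $s$-laminar capacity is 1 if and only if $s=\mu^{1-o(1)}$.*
3. *The best zero-error laminar algorithm uses $(\beta+o(1))H$ tests on average.*
4. *If outcomes are flipped independently with a fixed probability in $(0,1/2)$, the laminar capacity is 0.*

So laminar algorithms can do considerably better than $1/2$, but in this regime the re-pooling of [3] cannot be avoided, or even made polynomially rarer than the defectives.

## II. Algorithms and existing results

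### A. Upper bounds on success probability

The counting bound of [5] uses the fact that $T$ tests have at most $2^T$ outcome sequences. Johnson [6] developed strong converses of this kind for non-identical priors. These bounds ignore the shape of the pools, so they cannot separate laminar algorithms from general ones. We know of no earlier converse that improves their leading constant for the laminar class.

### B. Binary search algorithms

The Laminar Algorithm [4] tests both children of each positive node, and uses at most $2H+O(\mu)$ tests on average. Doger and Ulukus [7] note that some of these tests can be inferred. By returning untested halves to the population, they obtain a non-laminar algorithm with at most $H+3\mu+1$ tests on average. The optimal "nested" procedure analysed by Zaman and Pippenger [8] also merges untested halves, so it is not laminar despite its name.

Optimal hierarchical procedures can be computed by dynamic programming, for identical priors [2] and for non-identical priors in a given order [9]. See [10] for a review, and [11] for optimal multi-stage schemes with fixed pool sizes.

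The closest earlier observation is due to Zimmerman [12], whose computations suggested a Fibonacci pattern in the optimal hierarchical procedure. Theorem 3.5 proves that the golden ratio governs the asymptotic cost of this procedure.

### C. Summary of our contribution

The noiseless upper bounds come from the following algorithm, whose first step is adapted from [3], [4].

> **Algorithm 1** (with cutoff $0<\tau\le1$).
>
> 1. Fill *search sets* one at a time, closing each when its mass reaches $1/2$.
> 2. Within each search set, make every item with $p_i\ge\tau$ a *block* by itself. Fill further blocks with the other items, closing each when its mass reaches $\tau$.
> 3. Place the blocks $B$ of each search set at the leaves of the tree of Lemma 3.1, with weights $\max\{m(B),\tau\}$. Each internal node has a *cheap* and a *dear* child. Test each search set.
> 4. At each positive internal node, test the dear child. If it is negative, infer that the cheap child is positive. Otherwise test the cheap child too.
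> 5. In each positive block $B$, find one defective by binary search on a Shannon–Fano tree for $(p_i/m(B))_{i\in B}$. Call the other items of $B$ *leftover*.

The converses rest on three ideas.

1. A positive test inside a positive pool leaves a remainder that cannot later be merged with other remainders. A positive outcome thus costs two tests, while a negative one costs one.
2. If small error is allowed, remainders of mass below about $1/\mu$ can be ignored, but almost all heavier ones must be tested.
3. With noise, clearing a remainder of mass $m$ takes a number of tests proportional to $\log(\mu m)$.

### D. Wider context: coding and noise

An alphabet with letter costs 1 and 2 has capacity $\log\varphi$, and Lemma 3.1 is a standard construction for such alphabets [13], [14]. Biased splitting is also familiar from collision resolution [15]. Lemma 3.4 adapts the usual comparison of a source with a coding distribution [16].

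With unrestricted pools, noisy group testing needs only $O(\mu\log N)$ tests in the regime of Corollary 1.4 [17], [18]. Our noisy converse begins, as in [17], by comparing the true defective set with sets that differ from it in one item.

## III. Analysis and new bounds

For $0<\tau\le1$ put
$$I=\sum_iU_i\log\frac1{p_i},\qquad I_\tau=\sum_iU_i\log\frac1{\max\{p_i,\tau\}},\qquad W_\tau=I+(\beta-1)I_\tau.$$
Our converses hold uniformly over deterministic algorithms, and so extend to randomised ones by averaging.

### A. Searching a tree with unequal costs

**Lemma 3.1.** *Given positive weights $w_j$ with sum at most 2, there is a binary tree with one leaf for each $j$ and the following properties. Each internal node has a cheap child, reached at cost 1, and a dear child, reached at cost 2. The path to leaf $j$ costs at most $\beta\log(1/w_j)+5$.*

*Proof.* Divide $[0,1)$ recursively in the proportions $\varphi^{-1}$ (cheap) and $\varphi^{-2}$ (dear), which sum to 1. A node of cost $c$ is then an interval of length $\varphi^{-c}$.

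Lay out disjoint intervals $J_j\subseteq[0,1)$ of lengths $w_j/2$. Assign to $j$ the first node that contains the midpoint of $J_j$ and has length at most $w_j/4$. This node lies inside $J_j$, so the assigned nodes are disjoint. Its parent has length greater than $w_j/4$, so its cost is less than $2+\beta\log(4/w_j)<\beta\log(1/w_j)+5$.

Finally, delete unused branches and contract nodes with one child. This only lowers costs. ∎

**Proposition 3.2.** *Algorithm 1 is hierarchical, and its pools come from a laminar family fixed in advance. It uses at most*
$$W_\tau+6K+2\mu+1$$
*tests and correctly classifies all items that are not leftover. Item $i$ can be leftover only on an event that is independent of $U_i$ and has probability at most $2\tau$. If $\tau\le\min_ip_i$, no item is leftover.*

*Proof.* The algorithm works downwards on a fixed forest. There are at most $2\mu+1$ search sets, each of mass at most 1. Write $w_B=\max\{m(B),\tau\}$. A search set has at most one block of mass below $\tau$, so its weights sum to at most 2 and Lemma 3.1 applies.

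In step 4, if the dear child is positive, charge both tests to a positive block below it. Otherwise charge the one test to a positive block below the cheap child. No block is charged more than the cost of its path.

If step 5 finds item $i$ in $B$, it uses at most $\log(w_B/p_i)+1$ tests. The total for $B$ is therefore at most
$$\beta\log\frac1{w_B}+\log\frac{w_B}{p_i}+6\le\log\frac1{p_i}+(\beta-1)\log\frac1{\max\{p_i,\tau\}}+6.$$
Summing over the positive blocks gives the bound.

Item $i$ is leftover only if another item in its block is defective. A block with more than one item has mass below $2\tau$, and there are no such blocks when $\tau\le\min_ip_i$. ∎

### B. Following a laminar run

Fix a deterministic laminar algorithm. At any moment of a run we use the following terms.

- An item is *cleared* if it has been in a negative pool. We write $X^\circ$ for the set of uncleared items of $X$.
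- A *cell* is an inclusion-minimal member of the family of positive pools tested so far.
- An *atom* is a class of items that belong to exactly the same positive pools.

By laminarity, cells are disjoint and each cell is an atom. The next pool $X$ is of exactly one of three types:

- *redundant*, if it contains a cell;
- *refining*, if it is a proper subset of a cell $C$;
- *exploring*, if it is disjoint from all cells.

A pool that is not redundant contains no earlier positive pool. It is therefore inside or disjoint from each of them, and so **lies within one atom**.

A redundant test is positive, and changes neither the cells nor the cleared items. A positive exploring test creates a cell and starts a *lineage*. A refining test continues a lineage. If it is positive, $X$ replaces $C$ and the uncleared part becomes $X^\circ$. If it is negative, the uncleared part becomes $C^\circ\setminus X$. No other test changes $C^\circ$. The final cells are disjoint and each contains a defective, so there are at most $K$ lineages.

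Given $\tau$, call a refining test

- *fine* if $m(C^\circ)<\tau$;
- *balanced* if both $X^\circ$ and $C^\circ\setminus X$ have mass at least $\tau$;
- *lopsided* otherwise.

Let $R_+$ and $R_-$ count the positive and negative balanced tests of the run. Let $T_{\rm ex}$ and $T_{\rm fi}$ count its exploring and fine tests. Let $Z$ be the set of items that, at the end, are uncleared and lie in no cell.

**Lemma 3.3.** *On every run, $R_+\le T_{\rm ex}+m(Z)/\tau$. Moreover, given the complete transcript, the probability of success is at most $e^{-m(Z)}$.*

*Proof.* Consider
$$\Psi=\sum_A\min\{1,m(A^\circ)/\tau\},$$
where the sum is over atoms that are not cells.

A redundant test only splits such atoms, which cannot decrease $\Psi$. A negative refining test leaves $\Psi$ unchanged. A positive refining test adds the atom $C\setminus X$, which increases $\Psi$ by 1 if the test is balanced. An exploring test affects one atom, and so decreases $\Psi$ by at most 1. Since $\Psi$ starts non-negative and ends at most $m(Z)/\tau$, the first claim follows.

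The transcript occurs exactly when all cleared items are non-defective and every final cell contains a defective. This event does not involve $Z$, so the items of $Z$ keep their independent priors. As $p_i\le1/2$, any guess about them is right with probability at most $\prod_{i\in Z}(1-p_i)\le e^{-m(Z)}$. ∎

### C. Weighting the transcripts

For $x\in(0,1)$ and $\epsilon\in(0,1/2]$, and a run with at most $T$ tests, put
$$\Lambda=R_+\log\frac1x+R_-\log\frac1{1-x}+2\epsilon T+2K\log\frac1\epsilon.$$

**Lemma 3.4.** *There are non-negative functions $Q_1,Q_2$ on $\{0,1\}^N$, each with sum at most 1 over the correctly decoded vectors, such that*
$$\log\frac1{Q_1(\mathbf U)}\le\Lambda+T_{\rm fi},\qquad\log\frac1{Q_2(\mathbf U)}\le\Lambda+I-I_\tau.$$
*Consequently, for any $\delta>0$,*
$$\mathbb P\big(\mathrm{suc},\ I>\Lambda+T_{\rm fi}+\log\tfrac1\delta\big)\le\delta,\qquad\mathbb P\big(\mathrm{suc},\ I_\tau>\Lambda+\log\tfrac1\delta\big)\le\delta.\tag{3}$$

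*Proof.* For a lopsided test, designate a part of mass below $\tau$, and call the outcome selecting that part *rare*. All later refining tests in that lineage are then fine. Call positive exploring outcomes rare as well. A run has at most $2K$ rare outcomes.

Give the two outcomes of each test weights that sum to 1, as follows.

- For a redundant test, the positive outcome has weight 1.
- For an exploring or lopsided test, the rare outcome has weight $\epsilon$.
- For a balanced test, the positive outcome has weight $x$.
- For a fine test, each outcome has weight $1/2$ in $Q_1$. In $Q_2$ its weight is the mass of the selected part divided by $m(C^\circ)$.

Let $Q_j(\mathbf u)$ be the product of the weights along the run on $\mathbf u$. The weights depend only on the preceding history, and correctly decoded vectors have distinct transcripts. This gives the bound on the sums.

Since $\log(1/(1-\epsilon))\le2\epsilon$, the tests that are not fine contribute at most $\Lambda$ to $\log(1/Q_j)$. This proves the bound for $Q_1$.

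For $Q_2$, the fine tests of a lineage form a final segment of it, and their weights telescope. Their product is at least $\min\{1,p_i/\tau\}$, where $i$ is a defective in the final cell. Different lineages give different $i$, so the fine tests contribute at most $\sum_iU_i\max\{0,\log(\tau/p_i)\}=I-I_\tau$.

Finally, $\mathbb P(\mathbf U=\mathbf u)\le2^{-I(\mathbf u)}$. Each vector in the $j$th event of (3) therefore has probability less than $\delta Q_j(\mathbf u)$, and we sum over these vectors. ∎

Now take $x=\varphi^{-2}$, so that $1-x=\varphi^{-1}$. As $2\beta<3$,
$$\beta\Lambda\le2R_++R_-+3\epsilon T+3K\log(1/\epsilon).$$
Since $R_++R_-+T_{\rm ex}+T_{\rm fi}\le T$, Lemma 3.3 gives
$$\beta\Lambda+T_{\rm fi}\le(1+3\epsilon)T+3K\log\frac1\epsilon+\frac{m(Z)}\tau.\tag{4}$$

### D. Bounding the expected number of tests

**Theorem 3.5.** *For every prior, the least expected number of tests $\overline T$ of a laminar algorithm that never errs satisfies*
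$$\beta H-3\mu\log(H/\mu)-5\mu\ \le\ \overline T\ \le\ \beta H+8\mu+1.$$
*The same bounds hold for hierarchical algorithms. In particular $\overline T\sim\beta H$ whenever $H\to\infty$ and $\mu/H\to0$.*

*Proof.* Take $\tau=\min_ip_i$. Then $W_\tau=\beta I$, and Proposition 3.2 gives the upper bound.

For the lower bound, let $T$ be the length of the run. An algorithm that never errs has $Z=\emptyset$ on every run, by Lemma 3.3. Also $\sum_{\mathbf u}Q_1(\mathbf u)\le1$, so Gibbs' inequality gives $H\le\mathbb E(\Lambda+T_{\rm fi})$. No test is fine, because every cell contains an uncleared item. Thus (4) gives
$$\beta H\le(1+3\epsilon)\,\mathbb ET+3\mu\log(1/\epsilon).$$
Choose $\epsilon=\mu/H$, which is allowed by (1), and use $1/(1+3\epsilon)\ge1-3\epsilon$ and $3\beta<5$. ∎

### E. Controlling the error probabilities

**Condition 1.** Along the sequence of problems, $\mu=o(H)$ and $\sum_ip_i\log^2(1/p_i)=o(H^2)$.

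For identical priors this says exactly that $p\to0$ and $\mu\to\infty$, as in Theorem 1.3.

**Theorem 3.6.** *Under Condition 1, for any integers $0\le s\le\mu-1$, the quantity $T_s^*$ in (2) is a threshold for $s$-laminar algorithms. It is attained with all non-free pools taken from a laminar family fixed in advance.*

*Proof.* Put $\sigma=(s+1)/\mu$. By (1), $H\le T_s^*\le\beta H$ and $\mathbb EW_\sigma=T_s^*-O(\mu)$. Also
$$\operatorname{Var}W_\sigma\le\beta^2\sum_ip_i\log^2(1/p_i)=o(H^2).$$
Hence $W_\sigma/T_s^*\to1$ in probability.

*Achievability.* Run Algorithm 1 with $\tau=(s+1)\mu/H^2$, and let $L$ be the set of leftover items. Since $W_\tau\le W_\sigma+K\log(H/\mu)$, Proposition 3.2 shows that it uses at most $(1+o(1))T_s^*$ tests with probability tending to 1.

If $s=0$, declare the items of $L$ non-defective. This is wrong with probability at most $2\tau\mu\to0$.

If $s\ge1$, use the free tests to run the zero-error version of Algorithm 1 on $L$. It needs at most $1+Y$ tests, where
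$$Y=\sum_{i\in L}\big(2p_i+U_i(\beta\log(1/p_i)+6)\big).$$
By Proposition 3.2 and (1), $\mathbb EY\le2\tau(\beta H+8\mu)\le11\tau H$. The free tests run out only if $Y\ge s$, which has probability at most $22\mu/H\to0$. Finally, $s=o(H)$.

*Converse.* First take a laminar algorithm with at most $T$ tests, and use the cutoff $\sigma$. By Lemma 3.3,
$$\mathbb P\big(\mathrm{suc},\ m(Z)>\ln(1/\delta)\big)\le\delta.$$
Add the bound on $I$ from (3) to $\beta-1$ times the bound on $I_\sigma$, and apply (4). For $\delta\in(0,1)$ we obtain
$$\mathbb P\Big(\mathrm{suc},\ W_\sigma>(1+3\epsilon)T+3K\log\frac1\epsilon+\frac3\sigma\log\frac1\delta\Big)\le3\delta.\tag{5}$$

Now take an $s$-laminar algorithm with $T\le(1-\eta)T_s^*$. For each $z\in\{0,1\}^s$, simulate it without performing the free tests, using $z$ as their outcomes. Stop the simulation if it is about to break laminarity or exceed either budget. This gives $2^s$ laminar algorithms, and whenever the original succeeds, so does at least one of them.

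Apply (5) to each, with $\epsilon=\eta/3$ and $\delta=2^{-s}\delta_0$. Since
$$\sigma^{-1}\log(1/\delta)\le\mu\big(1+\log(1/\delta_0)\big),$$
the union bound gives, for fixed $\eta$ and $\delta_0$,
$$\mathbb P(\mathrm{suc})\le3\delta_0+\mathbb P\big(W_\sigma\le(1-\eta^2)T_s^*+O(K+\mu)\big).$$
The last probability tends to 0, and $\delta_0$ is arbitrary. ∎

### F. Allowing noisy tests

Suppose now that each outcome is flipped independently with a fixed probability $\rho\in(0,1/2)$. Pools may be tested repeatedly. Write
$$\ell=\log\mu,\qquad D=(1-2\rho)\log\frac{1-\rho}\rho,$$
$$a_i=\min\{\log(1/p_i),\ell\},\qquad b_i=a_i(\ell-a_i/2).$$

**Theorem 3.7.** *Suppose that $\mu\to\infty$ and $\mu^{-c_1}\le p_i\le\mu^{-c_0}$ for all $i$, where $c_0,c_1>0$ are fixed. Then*
$$T^*_{\rm noisy}=\frac1{D\log\ell}\sum_ip_ib_i$$
*is a threshold for laminar algorithms.*

Here $b_i=\Theta(\ell^2)$, so $T^*_{\rm noisy}=\Theta(\mu\ell^2/\log\ell)$, whereas $H=\Theta(\mu\ell)$. By Chebyshev's inequality, with probability tending to 1,
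$$K\le2\mu,\qquad\sum_iU_ib_i=(1+o(1))\sum_ip_ib_i.\tag{6}$$

*Proof of the converse.* Let the algorithm use at most $T\le T^*_{\rm noisy}$ tests. Once the sequence of flips is fixed, it is a noiseless laminar algorithm. Sections III-B and III-C therefore apply, with "positive", "negative" and "cleared" referring to true outcomes. Write $R_+(j)$ for the value of $R_+$ at cutoff $2^{-j}$, and put $J=\lfloor\ell\rfloor-2$.

*Step 1: many balanced tests are positive.* Use the second bound in (3), with $x=\epsilon=1/\ell$ and $\delta=2^{-\mu}$. On success, outside an event of probability at most $J2^{-\mu}$, every $1\le j\le J$ satisfies
$$R_+(j)\log\ell\ge I_{2^{-j}}-4T/\ell-2K\log\ell-\mu.$$
Now
$$\sum_{j=1}^J\min\{j,a_i\}\ge\int_0^\ell\min\{y,a_i\}\,dy-3\ell=b_i-3\ell.$$
Summing over $j$ and using (6), we find that on success, outside an event of probability $o(1)$,
$$\sum_{j=1}^JR_+(j)\ge(1-o(1))\,DT^*_{\rm noisy}.\tag{7}$$

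*Step 2: few alternatives remain plausible.* Put $\lambda=\log((1-\rho)/\rho)$. Let $\xi_t=-\lambda$ if test $t$ is flipped, and $\xi_t=\lambda$ otherwise, so that $\mathbb E\xi_t=D$. At each moment define
$$r_i=p_i\prod_t2^{-\xi_t},\qquad r(X)=\sum_{i\in X}r_i,$$
where the product is over the negative tests so far that contain $i$. Uncleared items have $r_i=p_i$.

If $U_i=0$, changing $U_i$ to 1 multiplies the posterior probability of $\mathbf U$ by $r_i/(1-p_i)\ge r_i$. The probability of succeeding with an answer whose posterior probability is below $1/\ell$ is at most $1/\ell$. So on success, outside an event of probability at most $1/\ell$, the final values satisfy
$$\sum_{i:U_i=0}r_i\le\ell.\tag{8}$$

*Step 3: each positive balanced test must be paid for.* Consider the sum over all atoms
$$\Phi=\sum_A\log(1+\mu r(A)).$$
Under (6) and (8), its final value is $O(\mu\ell)$. Indeed, atoms without defectives contribute at most $2\mu\ell$ in total. There are at most $K$ others, and each contributes at most $\log(1+\mu(\mu+\ell))$.

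A negative pool $X$ lies in one atom $A$. Put $\omega_t=\mu r(X)/(1+\mu r(A))\in[0,1]$, using the values before the test. By concavity, the change in $\Phi$ is
$$\log(1-\omega_t+\omega_t2^{-\xi_t})\ge-\omega_t\xi_t.$$
Set $\omega_t=0$ at all other times. Each $\omega_t$ is determined by $\mathbf U$ and the earlier flips. Thus $\sum_t\omega_t(\xi_t-D)$ is a martingale sum of variance at most $\lambda^2T=o(\mu^2)$. With probability tending to 1, the changes at negative tests therefore sum to at least $-DT-\mu$.

A positive test leaves $r$ unchanged and only splits atoms, so it cannot decrease $\Phi$. If it is balanced at cutoff $2^{-j}$, it splits a cell into parts with $\mu r$-values $v,w\ge y:=\mu2^{-j}$. It then increases $\Phi$ by
$$\log\Big(1+\frac{vw}{1+v+w}\Big)\ge\log\frac{(1+y)^2}{1+2y}\ge\ell-j-1.$$
Taking the least such $j\ge1$ shows that the increase is at least the number of indices $j\le J$ for which the test is counted in $R_+(j)$.

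Since $\Phi$ starts non-negative, we conclude that
$$\sum_{j=1}^JR_+(j)\le DT+O(\mu\ell).$$
This contradicts (7) if $T\le(1-\eta)T^*_{\rm noisy}$. Hence $\mathbb P(\mathrm{suc})\to0$. ∎

*Proof of achievability.* Form search sets as in Algorithm 1, and put $k=\lceil\ell/\log^2\ell\rceil$. By Kraft's inequality, each search set has a $k$-ary tree with item $i$ at depth
$$d_i=\lceil\log(1/p_i)/\log k\rceil.$$
The maximum depth is $d_{\max}=O(\ell/\log\ell)$. Since $p_i<k^{1-d_i}$, a node at depth $d$ has mass at most $k^{1-d}$.

The *residual* of an internal node is the union of those children in which no item has yet been declared defective. We test only nodes and residuals. The successive residuals of a node form a decreasing chain of unions of its children, so the algorithm is laminar.

Fix a small $\gamma>0$. Let $D_\gamma$ be the relative entropy of Bernoulli$(\rho+\gamma)$ with respect to Bernoulli$(1-\rho)$, so that $D_\gamma\to D$ as $\gamma\to0$. We examine pools in three ways, whose error bounds follow from the Chernoff bound.

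- A *rough* check takes the majority of $O(\log\ell)$ repetitions, and errs with probability at most $\ell^{-3}$.
- A *careful* check takes the majority of $O(\ell)$ repetitions, and errs with probability at most $\mu^{-2}$.
- A *screen* of a residual at depth $d$ uses
$$n_d=\Big\lceil\frac{\max\{0,\ell-d\log k\}+\ell/\log\ell}{D_\gamma}\Big\rceil$$
repetitions, and raises an alarm if more than $(\rho+\gamma)n_d$ read positive. It misses a positive pool with probability at most $2^{-D_\gamma n_d}$. For large $\mu$, it raises a false alarm with probability at most $1/\ell$.

> **Algorithm 2.**
>
> *Search$(v)$.* Starting at $v$, check roughly each child in the residual and move to one that reads positive. Continue in this way to a leaf, and check the leaf carefully. If no leaf is reached, or it reads negative, make a new attempt from $v$. Otherwise declare the leaf defective, and add to a queue every internal node on the path from $v$ to it, including $v$.
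>
> *Main loop.* Check each root carefully, and run Search at those that read positive. While the queue is non-empty, remove a node $v$ and screen its residual, if non-empty. On an alarm, check the residual carefully, and if it reads positive run Search$(v)$.

We analyse an ideal run in which careful checks never err. We shall see that it makes $O(\mu)$ careful checks on average, so the real run agrees with it with probability $1-O(1/\mu)$.

*Correctness.* Every declared item is defective. Search is run only at a root or at a node already containing a declared item. Hence a node joins the queue whenever its residual changes.

Suppose that no screen misses, but a defective $i$ is undeclared at the end. Let $v$ be its deepest ancestor containing a declared item, which exists because its root was searched. The final residual of $v$ contains $i$ and was screened. This would have triggered Search$(v)$ and changed the residual again, a contradiction.

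Let $K_v$ be the number of defectives in $v$. The node is screened at most $K_v$ times, and a screened residual can be positive only if $K_v\ge2$. So the expected number of screens of positive pools at $v$ is at most $\mathbb EK_v(K_v-1)\le m(v)^2$. The expected number of misses is therefore at most
$$\sum_{d<d_{\max}}\mu k^{1-d}\cdot\frac{k^d}\mu\,2^{-\ell/\log\ell}=d_{\max}\,k\,2^{-\ell/\log\ell}\to0.$$

*Number of tests.* Search is run at most $K$ times. An attempt makes at most $kd_{\max}\le\ell^2$ rough checks, so it succeeds with probability at least $1-1/\ell$. It costs $O(\ell^2/\log^2\ell)$ tests.

There are at most $Kd_{\max}$ screens, and hence $O(\mu)$ false alarms on average. There are at most $K$ true alarms and $2\mu+1$ roots. This confirms the count of careful checks. All tests outside screens thus have expected total $O(\mu\ell^2/\log^2\ell)=o(T^*_{\rm noisy})$.

Each declared item $i$ causes at most one screen at each ancestor. Comparison with an integral gives
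$$\sum_{d<d_i}\max\{0,\ell-d\log k\}\le\ell+\frac{b_i}{\log k},$$
so these screens use at most $b_i/(D_\gamma\log k)+O(\ell^2/\log^2\ell)$ tests.

Since $\log k\sim\log\ell$, (6) and Markov's inequality show that the total is at most $(D/D_\gamma+o(1))T^*_{\rm noisy}$ with probability tending to 1. Choose $\gamma$ with $D/D_\gamma<1+\eta$, and stop the algorithm if it reaches its budget. ∎

*Proof of Corollary 1.4.* Here $\log\mu=\theta\log N$ and $H\sim(1-\theta)\mu\log N$, and the hypotheses of all three theorems hold. Parts 1 and 2 follow by substituting into (2). Part 3 follows from Theorem 3.5, and part 4 from Theorem 3.7. ∎

## IV. Results

The table evaluates $C(\theta)$. For comparison, it also gives the capacity $\min\{1,(1-\theta)\ln2/\theta\}$ of unrestricted non-adaptive testing [19], [20].

| $\theta$ | 0.1 | 0.25 | 0.4 | 0.5 | 0.75 |
|---|---|---|---|---|---|
| Adaptive, laminar | 0.953 | 0.872 | 0.773 | 0.694 | 0.694 |
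| Non-adaptive, unrestricted | 1 | 1 | 1 | 0.693 | 0.231 |

For $\theta\le0.499$, one round of overlapping pools beats any number of rounds of laminar ones. For $\theta\ge1/2$, allowing a vanishing error saves a laminar algorithm nothing at first order.

The capacity is not determined by $\mu$ and $H$. Compare the prior $p_i\equiv1/\mu$ with one that puts half its mass on items with $p_i=\mu^{-1/2}$ and half on items with $p_i=\mu^{-3/2}$. Both have $H\sim\mu\log\mu$, but (2) gives capacities $0.694$ and $0.752$ respectively.

## V. Discussion

We have determined the first-order cost of requiring pools to be nested or disjoint. Without noise, the bits needed to locate a defective to within mass $1/\mu$ cost $\beta$ tests each, and the remaining bits cost one test each. Choosing the tree during the run gives no first-order gain. With noise, laminarity costs an unbounded factor, of order $\log\mu/\log\log\mu$.

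Several questions remain. The bounds of Theorem 3.5 differ by $O(\mu\log(H/\mu))$, and we have not proved the exact Fibonacci pattern suggested in [12]. Algorithm 2 builds its residuals during the run, so Theorem 3.7 gives only a lower bound for noisy testing on a tree fixed in advance. It would also be useful to know how many free tests restore positive capacity under noise.
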